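\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\act}{\phi}
\newcommand{\KK}{\mathcal{K}}

\title{Knotted basins of attraction of width bounded autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beise and Dias Da Cruz \cite{BD} showed that every component of the complement of a basin of attraction is unbounded when an autoencoder has a monotone activation function and is no wider than its input. We ask whether these components can be knotted. In $\R^3$, every knot complement is diffeomorphic to a basin of a tanh autoencoder, while the basins for ReLU and leaky ReLU have locally free fundamental groups. A corresponding dichotomy holds in all higher dimensions. In $\R^4$, a component that is a plane determines a knot at infinity, and we determine exactly which knots occur: the sums $J\#-J$ for leaky ReLU, the ribbon knots for ReLU, and the slice knots for tanh. The slice--ribbon conjecture is therefore equivalent to the statement that ReLU and tanh produce the same knots.
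\end{abstract}

\section{Introduction}

Radhakrishnan, Belkin and Uhler \cite{RBU} found that a trained autoencoder $F:\R^n\to\R^n$ can serve as an associative memory. Training examples become attractive fixed points, and iterating $F$ recovers them from corrupted inputs. The inputs from which a given example is recovered form its basin of attraction.

For width at most $n$ and monotone activation functions, the topology of these basins was studied in \cite{BD}. That work shows that the complement of a basin has no bounded component, and that a basin is connected if the activation function is surjective and the weight matrices are invertible. These statements concern the homology of a basin in degrees $n-1$ and $0$. They do not tell us how the complement winds through the input space on its way to infinity. It might, for instance, be a knotted tube in $\R^3$. Which kinds of knotting are possible is the subject of the present paper.

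Earlier results on decision regions and level sets of narrow networks likewise concern unboundedness and connectivity \cite{HS,Jo,BDS,GL,NMH}. Closest to our topic is the work of Ren and Lim \cite{RL}, who develop an observation of Olah \cite{Ol} and prove that such networks cannot separate linked manifolds. They announce a sequel on finer invariants, which was not available to us. Their obstruction, like the one on bounded components in \cite{BD}, is the same for all monotone activation functions. Knotting, in contrast, tells the standard activation functions apart at every depth.

Our results are the following.
\begin{itemize}
\item For ReLU, HardTanh and all surjective activation functions, a basin is exhausted by open sets of homotopy dimension at most $n-2$ (Theorem \ref{thm:dim}).
\item For tanh, the logistic sigmoid and softplus, every knot complement is diffeomorphic to a basin (Theorem \ref{thm:compl}). The conclusion of Theorem \ref{thm:dim} then fails for every $n\ge3$ (Example \ref{ex:trefoil}).
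\item Our main result, Theorem \ref{thm:main}, classifies the knots at infinity of planes in $\R^4$ that are components of the complement of a basin. Leaky ReLU gives the knots $J\#-J$, ReLU the ribbon knots, and tanh the slice knots.
\item Theorem \ref{thm:dec} carries the first two results over to decision regions.
\end{itemize}

\subsection{Notation}

Throughout, $n\ge2$. A \emph{network} is a map $\alpha_L\circ\act\circ\alpha_{L-1}\circ\dots\circ\act\circ\alpha_1$, where $\alpha_j(x)=W_jx+b_j$, the activation function $\act$ acts on each coordinate, and all hidden layers have dimension at most $n$. An \emph{autoencoder} is a network $F:\R^n\to\R^n$. Compositions of networks are networks. We always assume that $\act$ is continuous and nondecreasing. ReLU is $x_+=\max(x,0)$, leaky ReLU is $\max(x,\mu x)$ with a fixed $\mu\in(0,1)$, and HardTanh is $\max(-1,\min(x,1))$. We call $\act$ \textbf{saturating} if it is smooth and not surjective, and $\act'$ is positive and bounded. Examples are tanh, the logistic sigmoid and softplus.

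Piecewise linear (PL) maps are continuous and have finitely many pieces. The linear part of an affine function $\ell$ is $d\ell$, and $Q=[-1,1]^n$.

\begin{definition}
A fixed point $x^*$ of $F$ is \textbf{attractive} if $F^k\to x^*$ uniformly on some neighbourhood of $x^*$. Its \textbf{basin of attraction} is $B=\{x:F^k(x)\to x^*\}$, and we write $X=\R^n\setminus B$.
\end{definition}

This is the usual asymptotic stability, and it holds whenever the Jacobian at $x^*$ has spectral radius less than one. The definition in \cite{BD} asks only for pointwise convergence. The set $B$ is open, the convergence is uniform on its compact subsets, and $X$ is a union of fibres of $F^k$ for every $k$.

Knots in $S^3$ are taken up to mirror image, and we refer to \cite{Ro} for background. A knot is \textbf{slice} if it bounds a smooth disc in the $4$-ball. It is \textbf{ribbon} if it arises from the empty link by isotopies, births of small trivial circles and band moves that together trace out a disc. Equivalently, it bounds an immersed disc in $S^3$ made of disjoint discs and disjoint bands, where the bands may pass transversally through the interiors of the discs. We write $-J$ for the reversed mirror image of $J$.

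\section{Knotting of basins of attraction}

\subsection{Homotopy dimension of basins of attraction}

We say that a space has \emph{homotopy dimension at most $d$} if it is homotopy equivalent to a CW complex of dimension at most $d$.

\begin{theorem}\label{thm:dim}
Let $\act$ be ReLU, HardTanh, or surjective, and let $B$ be a basin of attraction of an autoencoder. Then every compact subset of $B$ lies in an open subset of $B$ of homotopy dimension at most $n-2$. In particular, $H_{n-1}(\tilde B)=0$ for every covering space $\tilde B$ of $B$. For $n=3$, every finitely generated subgroup of the fundamental group of a component of $B$ is free.
\end{theorem}

\begin{theorem}\label{thm:compl}
Let $\act$ be saturating, $n\ge3$, and let $K\subset S^n$ be a smoothly embedded $(n-2)$-sphere. Then some autoencoder has a basin of attraction diffeomorphic to $S^n\setminus K$.
\end{theorem}

By Alexander duality, $H_{n-1}(B)=0$ says that $X$ has no bounded component, which is the conclusion of \cite{BD}. So that conclusion passes to all covering spaces for ReLU, but, as we shall see, not for tanh.

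We prepare the proofs with four lemmas. A \textbf{cut} is a map $r(x)=x-\ell(x)_+v$, where $\ell$ is affine and $d\ell(v)=1$. It retracts $\R^n$ along $v$ onto $\{\ell\le0\}$. The first lemma refines the observation of Hanin and Sellke \cite{HS} that a narrow ReLU network is affine on a convex set and degenerate outside it.

\begin{lemma}\label{lem:cuts}
Let $G$ be a ReLU or HardTanh network on $\R^n$. Then $G=E\circ r_m\circ\dots\circ r_1$, where $r_i(x)=x-\ell_i(x)_+v_i$ are cuts, and $E$ is either affine and injective or constant on all lines parallel to some $v\ne0$. Put $P_0=\R^n$ and $P_i=\{\ell_1<0,\dots,\ell_i<0\}$. Then $G=E$ on $P_m$, and $G$ is constant on every segment in $P_{i-1}\cap\{\ell_i\ge0\}$ parallel to $v_i$.
\end{lemma}

\begin{proof}
The activation step of a layer is a composition of cuts, and the conjugate of a cut by an affine bijection is a cut. We can thus move the affine maps to the left, past the cuts, until we reach the output or the first weight matrix of rank less than $n$. This gives the factorization. The last assertions hold because $r_1,\dots,r_i$ fix $P_i$ pointwise.
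\end{proof}

\begin{lemma}\label{lem:spine}
Let $V\subset\R^d$ be open, $d\ge1$, and let $\Omega$ be the interior of a convex polyhedron, possibly empty. Up to homotopy, $V$ arises from $V\cap\Omega$ by attaching cells of dimension at most $d-1$.
\end{lemma}

\begin{proof}
We follow Whitehead's argument for open manifolds \cite{Wh}. The set $M=V\setminus\Omega$ is a manifold with boundary $V\cap\partial\Omega$. It is open in $\R^d\setminus\Omega$, all of whose components are unbounded, so it has no compact component. Triangulate $M$. The dual graph is locally finite with infinite components, and so has a spanning forest of one-ended trees. Push in each $d$-simplex through the face that leads towards the end of its tree, doing so after the simplex beyond that face. Every point is moved only finitely often. This deformation retracts $M$ onto a subcomplex of dimension at most $d-1$ containing $\partial M$. Finally, the manifold with boundary $V\cap\overline\Omega$ is homotopy equivalent to its interior $V\cap\Omega$.
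\end{proof}

The approximation of diffeomorphisms by narrow networks is a known technique, see \cite{Hw}. We include a proof of the $C^1$ version that we need, by a bracket computation in the manner of Anders\'en and Lempert \cite{AL}.

\begin{lemma}\label{lem:approx}
Let $\act$ be saturating. Every smooth embedding of a neighbourhood of $Q$ into $\R^n$ is a $C^1(Q)$ limit of networks. Moreover, some increasing diffeomorphism $\chi:\R\to(-1,1)$ with bounded derivative is a network of width one.
\end{lemma}

\begin{proof}
For $\chi$, take an affine function of $\act(-\act(x))$.

Let $\mathfrak g$ be the set of polynomial vector fields whose local flows, in both time directions, are $C^1$ limits of networks on compact sets. By the product and commutator formulas for flows, $\mathfrak g$ is a Lie algebra. It contains the affine fields and is invariant under linear changes of coordinates. Since $\act$ is not affine, there is an $a$ with $\act''(a)\ne0$, and
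\[
\frac{\act(a+\varepsilon x)-\act(a)}{\varepsilon\act'(a)}=x+c\,\varepsilon x^2+O(\varepsilon^2),\qquad c\ne0,
\]
locally in $C^2$, for either sign of $\varepsilon$. Use this map in the first coordinate, and the same map with $\varepsilon^2$ in place of $\varepsilon$ in the others. Euler's method then gives $x_1^2\partial_1\in\mathfrak g$. The identities
\begin{gather*}
[x_1^2\partial_1,x_1^k\partial_2]=kx_1^{k+1}\partial_2,\qquad
[x_1^k\partial_2,x_2^2\partial_2]=2x_1^kx_2\partial_2,\\
[x_2\partial_1,x_1^k\partial_2]=kx_1^{k-1}x_2\partial_2-x_1^k\partial_1
\end{gather*}
show that all fields $x_1^k\partial_j$ lie in $\mathfrak g$. Powers of linear forms span the polynomials, so $\mathfrak g$ contains every polynomial field. An embedding of a convex neighbourhood of $Q$ is isotopic to an affine map. It remains to approximate the velocity field of the isotopy in $C^1$ by polynomial fields that are piecewise constant in time.
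\end{proof}

\begin{lemma}\label{lem:decoder}
Let $\act$ be saturating and $g:\R^n\to\R$ a bounded network. Suppose that $q(\sigma)=g(p+\sigma v)$ maps an interval around $0$ onto an open interval $I$, with $q'>0$ there. For every smooth $\kappa_0:\R\to I$, there are networks $\rho:\R\to\R$ for which $\kappa=q\circ\rho$ is arbitrarily $C^1$-close to $\kappa_0$ on $\overline{g(\R^n)}$. If $y^*\in I$ is a fixed point of $\kappa$ with $|\kappa'(y^*)|<1$, then
\[
F(x)=p+\rho(g(x))\,v
\]
has an attractive point whose basin is the preimage under $g$ of the basin of $y^*$.
\end{lemma}

\begin{proof}
After rescaling, apply Lemma \ref{lem:approx} to the shear $x\mapsto x+q^{-1}(\kappa_0(x_1))e_2$, restrict to the first axis, and read off the second coordinate. This gives $\rho$. The rest follows from $g\circ F=\kappa\circ g$ and $F^{k+1}(x)=p+\rho(\kappa^k(g(x)))v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
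Let $U\subset B$ be an open ball around $x^*$. A compact subset of $B$ lies in $O=G^{-1}(U)\subset B$, where $G=F^k$ and $k$ is large. We show that $O$ has homotopy dimension at most $n-2$.

Suppose that $\act$ is surjective. For every open $O'\subset\R^n$, the map $\act:\act^{-1}(O')\to O'$ is a proper surjection whose fibres are boxes. A proper surjection between manifolds whose fibres are contractible and locally contractible is a homotopy equivalence \cite{Sm}. If all weight matrices are invertible, it follows that $O$ is contractible. Otherwise we apply this to the layers before the first matrix of rank less than $n$. It shows that $O$ is homotopy equivalent to $V\times\R$ with $V\subset\R^{n-1}$ open, and Lemma \ref{lem:spine} with $\Omega=\emptyset$ applies.

For ReLU and HardTanh, use Lemma \ref{lem:cuts} and put $O_i=O\cap P_i$. We need the following fact. If an open subset of $\R^{n-1}\times\R$ or $\R^{n-1}\times[0,\infty)$ meets vertical lines in intervals, then the projection onto its image in $\R^{n-1}$ is a homotopy equivalence. Indeed, a partition of unity provides a section, onto which the set retracts linearly.

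The set $O_m$ is convex or a union of parallel chords of $P_m$. Hence it has homotopy dimension at most $n-2$. To pass from $O_i$ to $O_{i-1}$, let $H=\{\ell_i=0\}$ and write
\[
O_{i-1}=C_-\cup C_+,\qquad C_\pm=O_{i-1}\cap\{\pm\ell_i\ge0\}.
\]
These are manifolds with common boundary $O_{i-1}\cap H$, and $C_-$ has interior $O_i$. The set $C_+$ is a union of chords of the convex set $P_{i-1}\cap\{\ell_i\ge0\}$ parallel to $v_i$. Thus $r_i$ is a homotopy equivalence from $C_+$ to an open set $V\subset H$. It fixes the common boundary, and this boundary equals $V\cap P_{i-1}$. By Lemma \ref{lem:spine}, $O_{i-1}$ arises from $O_i$, up to homotopy, by attaching cells of dimension at most $n-2$. The claim follows for $O_0=O$.

The assertion on covering spaces holds because cycles are compact. For $n=3$, the fundamental group is the direct limit of a sequence of free groups. A finitely generated subgroup is then the limit of a sequence of surjections between finitely generated free groups. Their ranks stabilize, and from then on the surjections are isomorphisms.
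\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compl}]
Removing a small ball around a point of $K$ leaves a knotted disc in a ball. We place this disc in $Q$, with its boundary in the interior of one facet. If $N$ is a closed tubular neighbourhood of the disc, then $Q^\circ\setminus N$ is diffeomorphic to $S^n\setminus K$. Prolong $N$ slightly through the facet to a smooth closed $n$-ball $N'$ with $N'\cap Q=N$. By the disc theorem \cite{Pa}, some diffeomorphism of $S^n=\R^n\cup\{\infty\}$ takes $N'$ to a hemisphere. Compose it with stereographic projection from the image of a point of $\partial N'\setminus Q$. We obtain an embedding $\Psi$ of a neighbourhood of $Q$ into $\R^n$ with $N=Q\cap\{\Psi_1\ge0\}$.

The level $\Psi_1=0$ is regular, and it meets $\partial Q$ only inside the chosen facet, transversally. So if a network $\tilde g$ is $C^1$-close to $\Psi_1$ and $|y|$ is small, then $Q^\circ\cap\{\tilde g<y\}$ is diffeomorphic to $Q^\circ\setminus N$. Apply Lemma \ref{lem:decoder} to $g=\tilde g\circ\chi$, with $g(p)=0$ and $I$ short. Choose $\kappa_0$ with positive derivative and exactly three fixed points, at which the derivative is less than, greater than and less than one, respectively. Then $\kappa$ has three such fixed points $y_-<y_0<y_+$, and the basin belonging to $y_-$ is $\{g<y_0\}$.
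\end{proof}

\begin{example}\label{ex:trefoil}
Let $K$ be the trefoil if $n=3$, and its iterated spin if $n>3$. The knot group maps onto the symmetric group $S_3$, and the peripheral subgroup has image of order two. The associated sixfold cover of the knot exterior has three boundary components, so its homology in degree $n-1$ is nonzero. Hence, for every $n\ge3$, there is a tanh basin that is not homotopy equivalent to any ReLU or leaky ReLU basin in $\R^n$.
\end{example}

\subsection{Knotted planes in the complement of a basin}

In this subsection $n=4$.

\begin{definition}
A \textbf{plane} is a closed set $D\subset\R^4$, homeomorphic to $\R^2$, of one of two kinds. A \emph{polyhedral} plane is a finite complex of convex polyhedra that is locally flat, meaning that the link of each vertex is unknotted. A \emph{smooth} plane is a submanifold transverse to all large spheres about the origin. The intersection of $D$ with a large sphere is its \textbf{knot at infinity}.

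We let $\KK(\act)$ be the set of knots at infinity of planes that are components of the complement of a basin of an autoencoder with activation function $\act$. The planes are taken to be polyhedral if $\act$ is PL, and smooth if $\act$ is smooth.
\end{definition}

For a polyhedral plane, the high level sets of any proper PL function $\R^4\to[0,\infty)$ give the same knot, by the uniqueness of semialgebraic links \cite{CK}.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] If $\act$ is leaky ReLU, then $\KK(\act)$ is the set of knots of the form $J\#-J$.
\item[(b)] If $\act$ is ReLU or HardTanh, then $\KK(\act)$ is the set of ribbon knots.
\item[(c)] If $\act$ is saturating, then $\KK(\act)$ is the set of slice knots.
\end{enumerate}
\end{theorem}

Fox \cite[Problem 25]{Fo} asked whether every slice knot is ribbon. To our knowledge this slice--ribbon conjecture remains open, cf.\ \cite{DHJM}.

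\begin{corollary}
The slice--ribbon conjecture holds if and only if $\KK(\mathrm{ReLU})=\KK(\tanh)$.
\end{corollary}

Most of the work lies in (b), for which we need three lemmas. The first converts the nested convex sets of Lemma \ref{lem:cuts} into a ribbon presentation. Some care is needed, because a vertex of a polyhedral surface can be far more complicated than a Morse critical point.

\begin{lemma}\label{lem:ribbon}
Let $D$ be a polyhedral plane and let $\ell_1,\dots,\ell_m$ be affine functions. Suppose that for every vertex $x$ of $D$ there is a least $i$ with $\ell_i(x)\ge0$, and that $D$ contains a segment starting at $x$ along which this $\ell_i$ strictly increases. Then the knot at infinity of $D$ is ribbon.
\end{lemma}

\begin{proof}
Choose $\delta>0$ so that $\ell_i(x)<0$ implies $\ell_i(x)+\delta<0$ at all vertices $x$. Put
\[
h(x)=\max\bigl\{\|x\|_\infty,\ M_1(\ell_1(x)+\delta),\ \dots,\ M_m(\ell_m(x)+\delta)\bigr\},
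\]
choosing $M_m,\dots,M_1>0$ in this order, each sufficiently large. At a vertex with least index $i$, the terms with smaller index are negative, while the $i$th is at least $M_i\delta$ and exceeds all others. Hence no vertex is a local maximum of $h|_D$.

This persists under a small perturbation of the affine functions of which $h$ is the maximum. Subdivide $D$ so that $h$ is affine on each cell. After a generic perturbation, $h$ is nonconstant on every edge of the subdivision, and its minimum is not attained on $D$. A convex function with a local maximum in the relative interior of a cell is locally constant there. Applying this to the original edges and faces, we see that $h|_D$ has no local maximum at all.

For $t>\min h$, the set $\{h=t\}$ is a $3$-sphere. Its intersection with $D$ is empty at first and is finally the knot at infinity. It changes only by isotopy, except at vertices $p$ of the subdivision. Near $p$, the convex function $h$ strictly increases in a fixed direction, so $h-h(p)$ is the last coordinate of a PL chart centred at $p$ in which $D$ is a cone. Take a box $\Delta\times[-\varepsilon,\varepsilon]$, where $\Delta$ is a small $3$-cube and $\varepsilon$ is much smaller. Then $D$ meets $\partial\Delta\times[-\varepsilon,\varepsilon]$ in $2k$ monotone arcs, which we straighten. Passing $p$ replaces the tangle $T_-$ in the bottom of the box by the tangle $T_+$ in the top. Together with the $2k$ arcs, these tangles form the link of $p$, which is a trivial knot. The part of $D$ in the box is a disc.

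If $k=0$, the link lies in the top, since $p$ is not a local maximum. This is a birth. If $k\ge1$, we claim that $T_+$ arises from $T_-$ by isotopies, births and band moves that trace out a disc.

View both tangles in a cylinder, with one endpoint on its lower face and $2k-1$ endpoints on its upper face. Write stacking as a product, and denote reflection in a horizontal plane by a bar. The closure of the one-string tangle $T_-\overline{T_+}$ is the link of $p$, so this tangle is trivial. Put $S=\overline{T_+}$ in general position, and let $S_z$ be its part below height $z$. As $z$ grows, $S_z\overline{S_z}$ changes from the identity tangle on $2k-1$ strings to $\overline{T_+}T_+$. Each local minimum of the height on $S$ causes a birth, and each local maximum causes a band move. Each of the $k$ arcs of $S$ traces out one disc. Stacking on $T_-$, we pass from $T_-$ to
\[
T_-\bigl(\overline{T_+}T_+\bigr)=\bigl(T_-\overline{T_+}\bigr)T_+=T_+ .
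\]
The total trace consists of $2k$ discs, one for each arc of $T_-$ and of $S$, joined in a chain along $2k-1$ intervals. It is therefore a disc, as claimed.

Making this replacement at every vertex, we obtain the knot at infinity from the empty link by isotopies, births and band moves. We have only replaced discs by discs, so the trace is homeomorphic to $D\cap\{h\le t\}$ for large $t$, which is a disc.
\end{proof}

The next two lemmas serve the converse. A \textbf{curtain} is a set
\[
\{(\gamma(s),t):s\in[0,1],\ a(s)\le t\le b(s)\}\subset\R^2\times\R .
\]
Here $a<b$ are PL functions, and $\gamma$ is a polygonal curve whose only self-intersections are transverse double points. At each double point $\gamma(s)=\gamma(s')$, we require that the intervals $[a(s),b(s)]$ and $[a(s'),b(s')]$ are disjoint, or that one lies in the interior of the other. The image of the boundary of the parameter domain is a knot. By linear interpolation, its type depends only on $\gamma$ and on the order of the four endpoints at each double point.

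\begin{lemma}\label{lem:curtain}
Every ribbon knot bounds a curtain.
\end{lemma}

\begin{proof}
Take a ribbon disc made of discs $\Delta_1,\dots,\Delta_m$ and $m-1$ bands. After sliding the ends of the bands, we may assume that the $j$th band joins $\Delta_j$ to $\Delta_{j+1}$. The abstract disc is then a long strip. Rule it by coherently oriented cross segments, so that the bands pass through the discs along rulings. Isotope the $\Delta_j$ to vertical rectangles over disjoint segments, with rulings pointing upwards. Move the singular arcs within these rectangles until they too point upwards and lie over distinct points. The remaining pieces of the bands are thin neighbourhoods of framed arcs, whose framings are vertical at the ends. Put their projections in general position. Each framing then differs from the vertical one by a number of full twists, which we remove by inserting curls of the appropriate sign.
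\end{proof}

Let $y:\Lambda\to\R^3$ be a PL embedding of a compact interval. A \textbf{move} is a family of embeddings $y_u(s)=y(s)+uf(s)w$, $0\le u\le1$, where $w\in\R^3\setminus\{0\}$ and $f\ge0$ is PL. The triangle moves of knot theory are examples. Although a cut acts on a whole half-space, cuts can carry out such local moves exactly.

\begin{lemma}\label{lem:moves}
For every finite sequence of moves starting from $y$, there are a composition $r$ of cuts of $\R^3\times\R$ and a PL map $\tilde y:\Lambda\times\R\to\R^3$ such that
\[
r^{-1}\bigl(y(\Lambda)\times\R\bigr)=\{(\tilde y(s,t),t):s\in\Lambda,\ t\in\R\}
\]
is an embedded, locally flat strip. The $t$-axis is divided into consecutive intervals, one for each move, in which every point $\tilde y(s,\cdot)$ runs monotonically through the segment prescribed by that move.
\end{lemma}

\begin{proof}
Consider one move and fix $u_0\in[0,1]$. Triangulate a large cube so that $y_{u_0}(\Lambda)$ is an interior subcomplex on whose edges $f$ is affine, and so that the simplices are the domains of linearity of a concave function $\tau$. Such a triangulation exists because the subdivision by an arrangement of planes is regular, and every regular subdivision is refined by a regular triangulation \cite{DRS}. Scale $\tau$ to have Lipschitz constant less than $1/\|w\|$, and set $f=0$ at the vertices off the arc.

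Move each vertex $z$ to $z+(u-u_0)f(z)w$ and give it the height $\tau(z)+(u-u_0)f(z)$. For $u$ near $u_0$, this defines a concave PL function $\tau_u$ with the same Lipschitz bound, since all conditions involved are open. Extend $\tau_u$ to $\R^3$ as the minimum of its affine pieces. For $u<u'$ near $u_0$ we have
\begin{equation}\label{eq:tau}
\tau_{u'}(y_{u'}(s))=\tau_u(y_u(s))+(u'-u)f(s).
\end{equation}
By compactness, it suffices to carry out such a short step from $u$ to $u'$.

Suppose that the strip built so far equals $y_u(\Lambda)\times\R$ above some height. Add a common large constant to $\tau_u$ and $\tau_{u'}$, so that the part of the strip below this height lies under both graphs. Let $r'$ be the retraction along $(w,1)$ onto $\{t\le\tau_u(x)\}$, and $r''$ the retraction along $(0,1)$ onto $\{t\le\tau_{u'}(x)\}$. Each is a composition of cuts, one for each affine piece. For $r'$ this uses the Lipschitz bound.

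Taking the preimage under $r'$ replaces the vertical ray above $(y_u(s),\tau_u(y_u(s)))$ by the ray in direction $(w,1)$. The function $t-\tau_{u'}(x)$ strictly increases in both directions. By \eqref{eq:tau}, it vanishes on the new ray exactly over $y_{u'}(s)$. Taking next the preimage under $r''$ therefore makes the path vertical again from that point on. This is the required step.

Extend $f$ affinely over the moved triangulation, and by zero outside the cube. The new part of the strip is the image of $y_u(\Lambda)\times\R$ under
\[
(x,t)\mapsto(x+\sigma w,t),\qquad \sigma=\min\{(t-\tau_u(x))_+,\ (u'-u)f(x)\}.
\]
For a short step, $\sigma w$ is a contraction in $x$, so this is a PL homeomorphism. The strip is thus embedded and locally flat.
\end{proof}

We also use the classical light bulb trick, see \cite{Ro}: an arc joining the two boundary spheres of $S^2\times[0,1]$ is unknotted. Suppose that two polygonal arcs in $\R^3$ agree outside a subarc. Regular neighbourhoods of the two remaining end pieces are disjoint balls. Hence the arcs are related by triangle moves that affect only this subarc.

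In the proof of (b), a ribbon disc will appear as one of several components that a half-space cuts out of an unknotted strip. A related observation is due to Hayden \cite{Ha}, who noted that every ribbon disc is a component of a sublevel set of an unknotted ribbon disc.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first describe how zero sets become complements of basins. Let $g:\R^4\to[0,\infty)$ be PL, with a zero but not identically zero. Choose $p$, $v$ and $c>0$ with $g(p+\sigma v)=c\sigma$ for $0\le\sigma\le1$, and put
\begin{equation}\label{eq:F}
F(x)=p+\min\{2g(x)/c,\,1\}\,v .
\end{equation}
On its image, $F$ acts by $\sigma\mapsto\min(2\sigma,1)$, and it is constant near $x^*=p+v$. Thus $x^*$ is attractive, and $X=\{g=0\}$.

\medskip\noindent\emph{Necessity in (a).}
Let the plane $D$ be a component of $X$, and suppose first that all weight matrices are invertible. Take a small $2$-disc that meets $D$ transversally at its centre and nowhere else. The centre is a component of the compact intersection of this disc with $X$, so it is surrounded in the disc by a simple closed curve in $B$. This curve links $D$ once. But the proof of Theorem \ref{thm:dim} shows that it lies in a contractible subset of $B$, a contradiction.

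Hence some weight matrix has rank less than $4$. The layers before the first such matrix form a PL homeomorphism $\Phi$, and $\Phi(X)$ is a union of parallel lines. In suitable coordinates $\Phi(D)=Y\times\R$, where $Y\subset\R^3$ is a properly embedded polygonal line, of knot type $J$, say. The intersection of $Y\times\R$ with the boundary of a large cube is $J\#-J$.

\medskip\noindent\emph{Sufficiency in (a).}
Let $Y$ be a polygonal line of type $J$, and let $g(x)$ be the distance from $(x_1,x_2,x_3)$ to $Y$ in the maximum norm. By \eqref{eq:F}, it suffices to show that every PL function of $x_1,x_2,x_3$ is a network.

Since $\act^{-1}(x)=-\act(-x)/\mu$, two layers can apply $\act\circ\act$ or its inverse to one coordinate and fix the others. Let $\Gamma$ be the group of networks generated by these maps and the affine bijections. Conjugating a linear shear shows that $\Gamma$ contains the shears $x_j\mapsto x_j+c\,(x_i)_+$ for $i\ne j$ and $c\in\R$.

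We show by induction on $d$ that $\Gamma$ contains every PL shear $x_j\mapsto x_j+f(x_1,\dots,x_d)$ with $j>d$. By \cite{WS}, $f$ is a linear combination of maxima of at most $d+1$ affine functions. Up to an affine summand and an affine change of coordinates, such a maximum either depends on $d-1$ variables or equals
\[
\max(0,x_1,\dots,x_d)=f_0+(x_d-f_0)_+,\qquad f_0=\max(0,x_1,\dots,x_{d-1}).
\]
The last summand is handled by conjugating with the shear $x_d\mapsto x_d-f_0$. This completes the induction. To compute $f(x_1,x_2,x_3)$, set $x_4=0$, apply the shear, and read off $x_4$.

\medskip\noindent\emph{Necessity in (b).}
Let the plane $D$ be a component of $X$, and apply Lemma \ref{lem:cuts} to $F$. We verify the hypothesis of Lemma \ref{lem:ribbon}. If a vertex $x$ lies in $P_{i-1}\cap\{\ell_i\ge0\}$, then $F$ is constant on a short segment from $x$ in direction $v_i$. This segment lies in $X$, hence in $D$, and $\ell_i$ increases along it. If $E$ is constant in a direction $v$, we treat the vertices in $P_m$ in the same way, by appending an affine function that is positive at all vertices and increases along $v$.

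Otherwise $E$ is an affine bijection. The set
\[
Z=\{x:E^j(x)\in P_m\text{ for all }j\ge0\}
\]
is convex, and $F^j=E^j$ on $Z$. List the functions $\ell_i\circ E^j$, $0\le j<k$, in lexicographic order of $(j,i)$. For large $k$, every vertex $x\notin Z$ has a first nonnegative function $\ell_i\circ E^j$ in this list. Then $F^{j+1}$ is constant on a short segment from $x$ in direction $(dE)^{-j}v_i$, and this segment is as required.

It remains to treat the vertices in $Z$, if there are any. All listed functions are negative at them. Suppose that some $z\in Z$ lies in $B$, and let $z'\in Z$. Then $z+\varepsilon(z'-z)\in Z\cap B$ for small $\varepsilon>0$. Since the $E^j$ are affine, it follows that $E^j(z')\to x^*$. So $Z\subset B$, which is impossible as $Z$ contains a vertex. Hence $Z\subset X$, and therefore $Z\subset D$ and $\dim Z\le2$.

Order the vertices $z_1,\dots,z_q$ in $Z$ so that $z_j$ is an extreme point of the convex hull of $z_j,\dots,z_q$. The vectors $z_l-z_j$, $l>j$, generate a closed pointed cone of dimension at most two. The cone of directions of $D$ at $z_j$ is closed and homeomorphic to $\R^2$, so by invariance of domain it contains a vector $u$ outside that pointed cone. By separation, some affine function vanishes at $z_j$, is negative at $z_l$ for $l>j$, and increases along $u$. We append these functions in order. Lemma \ref{lem:ribbon} now shows that the knot is ribbon.

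\medskip\noindent\emph{Sufficiency in (b).}
Let $K$ bound the curtain given by $\gamma,a,b$. We shall move an arc in $\R^3$ so that its point over $\gamma(s)$ dips below a fixed height roughly during the time interval $[a(s),b(s)]$.

Prolong $\gamma$ by a short edge at each end. Subdivide $[0,1]$ at points $s_0<\dots<s_N$ that include the corners and the parameters of the double points, no two of the latter being adjacent. Take the subdivision so fine that consecutive intervals $I_i=[a(s_i),b(s_i)]$ have overlapping interiors. If $\gamma(s_i)=\gamma(s_j)$ and $I_i$ ends before $I_j$ begins, we also require that $I_{i-1}$ and $I_{i+1}$ end before $I_j$ begins.

Lift $\gamma$ to an arc in $\R^3$ by giving each vertex a height $x_3$ and interpolating linearly. The two new end vertices stay at height $1$. The vertex $s_i$ is lowered once and raised once. These moves are made one at a time, in the order of the numbers $a(s_i)$ and $b(s_i)$. The successive heights of a vertex are $1,-1,1$, with the following provisions at double points.
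\begin{itemize}
\item If the two intervals are nested, the vertex with the larger interval has heights $1,-2,1$, and the other has heights $2,-1,2$.
\item If $I_i$ ends before $I_j$ begins, then $s_i$ has heights $1,-1,1$ and $s_j$ has heights $2,-1,2$. After $s_{i-1},s_i,s_{i+1}$ have been raised, and before $s_j$ is lowered, we change the height of $s_i$ from $1$ to $3$. This is a crossing change. We achieve it with the light bulb trick, by moves supported in $(s_{i-1},s_{i+1})$. That subarc never moves again.
\end{itemize}
The arc remains embedded throughout. Before all these moves we insert triangle moves that produce the initial arc from a straight segment $Y$.

Apply Lemma \ref{lem:moves}, and choose $\eta\in(0,1)$ different from the $x_3$-coordinates of all vertices of the resulting strip. Consider $\{(s,t):\tilde y_3(s,t)\le\eta\}$. Discard its points in the preliminary phase and in the parameter rectangles of the light bulb moves, and call the rest $\Sigma$. Since $\tilde y_3\ge1$ on the frontiers of the discarded regions, $\Sigma$ is open and closed in this sublevel set. It is a compact surface whose boundary is given by $\tilde y_3=\eta$.

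On each edge of the arc, all lowerings of its endpoints precede all raisings. Thus $\Sigma$ projects onto an interval of parameters $s$ with intervals as fibres, and so it is a disc. Let $D_0$ be its image in the strip. The boundary $\partial D_0$ lies in the hyperplane $x_3=\eta$, where it is the image of $\partial\Sigma$ under $(s,t)\mapsto(\gamma(s),t)$. After a small perturbation of its vertical edges, it bounds a curtain over $\gamma$ with the original order of endpoints at every double point. Hence it has the knot type $K$.

For large $R$, let $\pi$ be the coordinatewise retraction onto the box $[-R,R]^2\times[-R,\eta]\times[-R,R]$. Write $Y=\{\lambda_1\le0,\dots,\lambda_l\le0\}$ with $\lambda_i$ affine on $\R^3$, and put
\[
g=\max(0,\lambda_1,\dots,\lambda_l)\circ r\circ\pi .
\]
The zero set of $g$ is the preimage of the strip under $\pi$. It has the component
\[
D=\pi^{-1}(D_0)=D_0\cup\bigl(\partial D_0+[0,\infty)e_3\bigr).
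\]
By the choice of $\eta$, at most four faces of $D$ meet at a point of $\partial D_0$, so the links there are unknotted. Thus $D$ is a polyhedral plane with knot $K$ at infinity.

Finally, \eqref{eq:F} is a network. The map $\pi$ takes one HardTanh layer or two ReLU layers, and its image is bounded. On a bounded set, any cut takes one layer, because the other coordinates can be placed in the linear range of $\act$. The maximum is computed by setting $t=0$ and applying the cuts $t\mapsto\max(t,\lambda_i(x))$, as in \cite{HS}. The minimum in \eqref{eq:F} is one more cut.

\medskip\noindent\emph{Proof of (c).}
A smooth plane meets a large ball in a slice disc for its knot. Conversely, let $K$ be slice. Place a slice disc $D_0$ in $Q$ so that it meets $\partial Q$ only along $K$, transversally, in the interior of the facet $x_4=1$. Prolong it slightly through that facet. By the disc theorem, a diffeomorphism $\Psi$ of $\R^4$ maps the prolonged disc into $\R^2\times\{0\}$. Then $D_0$ is open and closed in the zero set of $(\Psi_3,\Psi_4)|_Q$. By Lemma \ref{lem:approx} and transversality, there is a network $G:\R^4\to\R^2$ whose zero set in $Q$ has a component $D_1$ that is a disc $C^1$-close to $D_0$.

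Near the facet, $D_1$ has a smooth parametrization $(\zeta(\theta,u),u)$, with $\theta\in S^1$ and $u\le1$. The end of $D=\chi^{-1}(D_1)$ is therefore parametrized by $(\chi^{-1}(\zeta(\theta,\chi(t))),t)$. Its first three coordinates and their $t$-derivatives are bounded, and as $t\to\infty$ they converge, in $C^1$ with respect to $\theta$, to a knot of type $K$. So $D$ is a smooth plane with knot $K$ at infinity.

Choose $a$ with $\act''(a)\ne0$. For small $\varepsilon$ and the appropriate sign, the network
\[
\psi(u)=\pm\sum_{i=1}^2\bigl(\act(a+\varepsilon u_i)+\act(a-\varepsilon u_i)-2\act(a)\bigr)
\]
is nonnegative on $G(Q)$ and vanishes there only at $0$. Thus $g=\psi\circ G\circ\chi$ is bounded and nonnegative, and $D$ is a component of $\{g=0\}$.

Apply Lemma \ref{lem:decoder} with $I\subset(0,\infty)$. Choose $\kappa_0$ to have positive derivative on a compact subinterval of $I$, with exactly two fixed points $y_0<y^*$ there. We require that these are interior points and that
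\[
\kappa_0'(y_0)>1>\kappa_0'(y^*),\qquad \kappa_0(0)=y_0,\qquad \kappa_0'(0)>0 .
\]
All these properties persist under approximation, except for $\kappa(0)=y_0$. Adding a small constant to $q^{-1}\circ\kappa_0$ moves the value at $0$ and the repelling fixed point in opposite directions. By the intermediate value theorem, a small change of the output bias of a sufficiently good approximation $\rho$ therefore restores this equality.

Now $\kappa$ maps $0$ to the fixed point $y_0$, and it maps some interval $(0,\delta)$ into $(y_0,y^*)$, which is attracted by $y^*$. Hence $\{g=0\}\subset X$ and $\{0<g<\delta\}\subset B$. It follows that $D$ is a component of $X$.
\end{proof}

\begin{example}
The square knot is the sum of a trefoil and its mirror image, so it occurs in all three cases. The stevedore knot $6_1$ is ribbon and prime, so it occurs for ReLU but not for leaky ReLU. Consequently, there is a ReLU basin in $\R^4$ that no PL homeomorphism of $\R^4$ carries to a leaky ReLU basin.
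\end{example}

\subsection{Discussion}

\begin{enumerate}
\item In \cite{BD}, a non-surjective activation function is used to build a disconnected basin. Our results distinguish two ways in which surjectivity can fail. ReLU discards half-spaces, which leaves the nested convex sets of Lemma \ref{lem:cuts} and forces discs to be ribbon. A saturating function first squeezes $\R^n$ into a cube, which later layers can deform almost at will.
\item The obstruction for leaky ReLU is global, since it concerns a knot at infinity. It does not restrict approximation on compact sets.
\item Uniform attraction is used for the obstructions in Theorem \ref{thm:dim} and in the full-rank case of Theorem \ref{thm:main}(a). Parts (b) and (c) hold unchanged with the pointwise definition of \cite{BD}.
\item In the construction for (a), the plane is the whole complement of the basin. In (b) and (c), the complement may have further components. We do not know whether every ribbon knot can be obtained with ReLU when the complement is required to be a single plane.
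\end{enumerate}

\section{Decision regions in the bounded width setting}

The decision region of the $j$th class of a network $G:\R^n\to\R^d$ is $\{x:G_j(x)>G_i(x)\text{ for all }i\ne j\}$. The components of such regions are known to be unbounded \cite{BDS,HS,Jo,GL}. Our arguments add information on their homotopy type.

\begin{theorem}\label{thm:dec}
If $\act$ is ReLU, HardTanh, or surjective, then every decision region has homotopy dimension at most $n-2$. In particular, its components have free fundamental groups when $n=3$. If $\act$ is saturating and $n\ge3$, then the complement of every smoothly embedded $(n-2)$-sphere in $S^n$ is diffeomorphic to a decision region.
\end{theorem}

\begin{proof}
A decision region is the preimage of an open convex set. The bound for $G^{-1}(U)$ in the proof of Theorem \ref{thm:dim} used only that $G$ is a network and that $U$ is open and convex. For the last assertion, take the two outputs $y_0$ and $g$ from the proof of Theorem \ref{thm:compl}.
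\end{proof}

\section{Conclusion}

Basins of attraction of width bounded autoencoders can be knotted, and the activation function decides how. Saturating activation functions produce every knot complement, while ReLU and surjective ones obey a bound on the homotopy dimension. In dimension four, leaky ReLU, ReLU and tanh correspond exactly to three classical families: the knots $J\#-J$, the ribbon knots and the slice knots. The first inclusion between these families is strict, and whether the second is strict is the slice--ribbon problem.

\begin{thebibliography}{99}

\bibitem{AL} E. Anders\'en and L. Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. \emph{Invent. Math.} 110 (1992), 371--388.

\bibitem{BD} H.-P. Beise and S. Dias Da Cruz. Topological properties of basins of attraction of width bounded autoencoders. arXiv:2011.04923.

\bibitem{BDS} H.-P. Beise, S. Dias Da Cruz and U. Schr\"oder. On decision regions of narrow deep neural networks. \emph{Neural Networks} 140 (2021), 121--129.

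\bibitem{CK} M. Coste and K. Kurdyka. On the link of a stratum in a real algebraic set. \emph{Topology} 31 (1992), 323--336.

\bibitem{DHJM} Y. Dai, O. Hayman, A. Juh\'asz and L. Morellato. Computations of the slice genus and the unknotting number of links via machine learning. arXiv:2610.10206.

\bibitem{DRS} J. A. De Loera, J. Rambau and F. Santos. \emph{Triangulations}. Springer, 2010.

\bibitem{Fo} R. H. Fox. Some problems in knot theory. In \emph{Topology of 3-Manifolds and Related Topics}, Prentice-Hall, 1962, 168--176.

\bibitem{GL} J. E. Grigsby and K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. arXiv:2008.09052.

\bibitem{HS} B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

\bibitem{Ha} K. Hayden. Cross-sections of unknotted ribbon disks and algebraic curves. arXiv:1801.05415.

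\bibitem{Hw} G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873.

\bibitem{Jo} J. Johnson. Deep, skinny neural networks are not universal approximators. \emph{ICLR}, 2019.

\bibitem{NMH} Q. Nguyen, M. C. Mukkamala and M. Hein. Neural networks should be wide enough to learn disconnected decision regions. \emph{ICML}, 2018.

\bibitem{Ol} C. Olah. Neural networks, manifolds, and topology. Blog post, 2014.

\bibitem{Pa} R. S. Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.} 11 (1960), 274--277.

\bibitem{RBU} A. Radhakrishnan, M. Belkin and C. Uhler. Overparameterized neural networks implement associative memory. \emph{Proc. Natl. Acad. Sci. USA} 117 (2020), 27162--27170.

\bibitem{RL} J. Ren and L.-H. Lim. Low-dimensional topology of deep neural networks. \emph{ICML}, 2026. arXiv:2606.31856.

\bibitem{Ro} D. Rolfsen. \emph{Knots and Links}. Publish or Perish, 1976.

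\bibitem{Sm} S. Smale. A Vietoris mapping theorem for homotopy. \emph{Proc. Amer. Math. Soc.} 8 (1957), 604--610.

\bibitem{WS} S. Wang and X. Sun. Generalization of hinging hyperplanes. \emph{IEEE Trans. Inform. Theory} 51 (2005), 4425--4431.

\bibitem{Wh} J. H. C. Whitehead. The immersion of an open 3-manifold in Euclidean 3-space. \emph{Proc. London Math. Soc.} 11 (1961), 81--90.

\end{thebibliography}

\end{document}
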